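# The Limits of Clustering without the Approximation: Tight Error Bounds for Norm Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering instance has the $(c,\epsilon)$-property if all of its $c$-approximate solutions are $\epsilon$-close to the target clustering. Balcan, Blum and Gupta showed that for $k$-median and $k$-means this property lets one cluster with error $O(\epsilon)$, even when $c$-approximation is NP-hard. They asked about other objectives. We determine how far their phenomenon extends to objectives that are monotone norms of the distances, or squared distances, to the centers.

For every efficiently computable monotone norm and every $c\ge2$, error $O(\epsilon+1/c)$ is achievable in polynomial time if the optimal value is given. Our main result is that this is best possible, unless NP has randomized quasi-polynomial algorithms. For robust (socially fair) $k$-median with many overlapping groups, no efficient algorithm guarantees a constant error below $1/c$, *however small the constant $\epsilon$ is*, even when told the optimal value.

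Under the same assumption, the optimal value cannot be dispensed with. Knowing it within a factor $\beta$ gives error $O(\epsilon+\beta/c)$, but for $\beta>c$ no constant error below $1/2$ can be guaranteed.

## 1 Introduction

One reason to approximate a clustering objective is the belief that cheap solutions resemble the true clustering. Balcan, Blum and Gupta [BBG09] showed that this belief can stand in for the approximation algorithm. If every $(1+\alpha)$-approximation to $k$-median or $k$-means is $\epsilon$-close to the target, then a threshold graph reveals the target up to error $O(\epsilon+\epsilon/\alpha)$.

Their theorem has two notable features. For fixed $c=1+\alpha$, the error vanishes with $\epsilon$. Also, although the algorithm is first described with the optimal value OPT as input, this input can be removed. Since the argument uses little beyond the triangle inequality and averaging, one might expect both features to hold for any reasonable center-based objective, at least once $c$ is a large constant.

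In this paper we show that both features fail, and we identify what remains. We work with *monotone norm objectives* [ABB+23]. This class contains $k$-median, $k$-means, $k$-center and ordered $k$-median. It also contains *robust $k$-median*, in which the points form groups and we minimize the largest cost of a group. Our two main lower bounds assume that NP has no randomized quasi-polynomial algorithms.

- **The error has a floor.** Given OPT, error $O(\epsilon+1/c)$ is achievable for every efficiently computable monotone norm and every $c\ge2$ (Theorem 3.1). For robust $k$-median, error $1/c-\eta$ is hard for all constants $\epsilon,\eta>0$, even given OPT (Theorem 5.1). So the optimal error for the class is $\Theta(\epsilon+1/c)$. For example, every $10$-approximation may classify 99.999% of the points correctly, and yet no efficient algorithm can guarantee 91%.
- **The optimal value must be approximated.** An estimate of OPT within a factor $\beta$ yields error $O(\epsilon+\beta/c)$. For every $\beta>c$, error $1/2-\eta$ is hard, even with disjoint groups (Theorem 5.2). With no estimate, this hardness holds on instances where knowing OPT would give error $O(\epsilon+\epsilon/\alpha)$.
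- **The floor comes from asymmetry.** For symmetric norms of the distances, with OPT given, error $O(\epsilon)$ is achievable once $c\ge3$ (Corollary 3.1). The constant 3 is optimal unless P = NP, if the allowed centers may exclude the data points (Theorem A.1).

The main hard instances have many groups and many small clusters. They give no lower bound for plain $k$-median, which is the case of one group.

Our main tool is a reduction that hides a set $I$ of density $\delta$ in a hypergraph (Theorem 4.1). The set $I$ occupies at most roughly a $\delta$ fraction of any edge. Yet every set of a prescribed, arbitrarily small constant density *outside $I$* contains a whole edge. So the soundness guarantee holds inside the satisfiable instances too, and this is what gives the $(c,\epsilon)$-property with $\epsilon\ll\delta$. The proof is elementary and does not invoke the PCP theorem.

### 1.1 Related Work

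**Work on stable instances:** Balcan and Braverman [BB09] extended [BBG09] to correlation clustering and, given a constant-factor estimate of OPT, to min-sum clustering with small clusters. Awasthi, Blum and Sheffet [ABS10] gave approximation schemes when the clusters are large. On the negative side, [BBG09] prove hardness under the $(1,\epsilon)$-property, and Balcan, Haghtalab and White [BHW16] prove that solving stable $k$-center exactly is hard for $c<2$. Friggstad, Khodamoradi and Salavatipour [FKS19] prove hardness of $k$-means under perturbation stability with a factor slightly above 1, from a PCP hypothesis addressed by Paradise [Par20]. We know of no earlier lower bound for a norm objective that keeps the error bounded away from zero for every constant $c$ as $\epsilon\to0$.

**Work on norm objectives:** Symmetric norms admit constant-factor approximations [CS19], and general monotone norms were studied by Abbasi et al. [ABB+23]. Robust $k$-median is due to Anthony et al. [AGGN10] and is also called socially fair clustering [GSV21]. With $g$ groups it has an $O(\log g/\log\log g)$-approximation [MV21], matching the hardness result of Bhattacharya et al. [BCMN14]. Our passage from set systems to robust $k$-median follows theirs, but their result concerns cost and makes no stability claim.

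**Work on the techniques:** Bansal and Khot [BK10], under the Unique Games Conjecture, and Guruswami and Lee [GL15] show that hypergraphs with very balanced colorings are hard to tell from hypergraphs with no large independent set. Theorem 4.1 adds control of the sets outside the planted one in the satisfiable case. Its proof uses list arguments on lines and planes in the tradition of [RS97, AS03, STV01]. Our algorithm is the threshold graph of [BBG09] with a separate radius for each point, chosen by Lozanovskii's factorization [Loz69].

## 2 Definitions and Preliminaries

An instance consists of a finite metric space $(X,d)$, a set $S$ of $n$ data points in $X$, a set $F\subseteq X$ of allowed centers, and an integer $k\le n$. As in [BBG09], several points may share a location. A $k$-clustering is a partition of $S$ into $k$ parts, some of which may be empty. The distance $\mathrm{dist}(\mathcal C,\mathcal C')$ is the fraction of points on which two clusterings disagree under the best matching of their parts. It satisfies the triangle inequality. The *error* of a clustering is its distance from the target $\mathcal C_T$.

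A norm $N$ on $\mathbb R^S$ is *monotone* if $0\le y\le y'$ implies $N(y)\le N(y')$. It is *symmetric* if it is invariant under permuting coordinates. We assume that $N$ can be evaluated in polynomial time. Fix $p\in\{1,2\}$ and define
$$\Phi(\mathcal C)=\min_{f_1,\dots,f_k\in F}N\Big(\big(d(x,f_{\mathcal C(x)})^p\big)_{x\in S}\Big),\qquad \mathrm{OPT}=\min_{\mathcal C}\Phi(\mathcal C),$$
where $\mathcal C(x)$ is the index of the part containing $x$.

In *robust $k$-median* ($p=1$) and *robust $k$-means* ($p=2$), we have $N(y)=\max_j\sum_x\omega_j(x)|y_x|$. The nonnegative weight vectors $\omega_j$, called *groups*, are listed in the input, and their supports cover $S$. Our algorithms allow any $F$. The lower bounds of Section 5 use $F=S$.

**Definition 1** ([BBG09]). An instance has the *$(c,\epsilon)$-property* if $\Phi(\mathcal C)\le c\cdot\mathrm{OPT}$ implies $\mathrm{dist}(\mathcal C,\mathcal C_T)\le\epsilon$. We write $\alpha=c-1$.

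We call a task *hard* if a randomized quasi-polynomial algorithm that performs it with probability $2/3$ would imply $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. We use two published facts.

**Fact 2.1** ([BBG09, Lemma A.1]). Let $\mathcal C$ be a clustering with no empty part, and suppose each of $r$ points is given a destination part other than its own. Then moving some subset of these points to their destinations gives a clustering at distance at least $r/(3n)$ from $\mathcal C$.

**Fact 2.2** ([VV86]). It is hard to distinguish 3CNF formulas with exactly one satisfying assignment from unsatisfiable ones.

### 2.1 Two Shortcuts That Do Not Work

One way to make a hard instance stable is to pad it with distant singleton clusters, as in [BBG09, Theorem A.2]. But the hard part then holds only an $\epsilon$ fraction of the points, so error $\epsilon$ becomes trivial. We need the hard part to be much larger than the region where cheap solutions disagree.

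A second idea is to use a gap reduction with gap larger than $c$. However, the soundness of such a reduction concerns unsatisfiable inputs. The $(c,\epsilon)$-property requires control of *all* cheap solutions on satisfiable inputs, including those that mix the intended solution with something else.

## 3 Algorithms for Norm Objectives

Let $\kappa=3^p-1$ and $r=\lfloor6\epsilon n\rfloor+1$. Fix an optimal clustering $\mathcal C^*$ and its centers. We may assume that no part is empty, since a cluster can be split into two clusters with the same center. Let $w(x)$ be the distance from $x$ to its own center, and let $w_2(x)$ be its least distance to the center of another cluster.

### 3.1 From Budgets to Clusters

**Lemma 3.1.** *Suppose the $(1+\alpha,\epsilon)$-property holds, and we are given $b\in\mathbb R_{\ge0}^S$ such that*

*(a) $\kappa N(b\,1_U)\le\alpha\,\mathrm{OPT}$ for every $U\subseteq S$ with $|U|\le r$, and*

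*(b) at most $t$ points have $w(x)^p>b_x$.*

*Then we can find a $k$-clustering of error at most $19\epsilon+3t/n$ in polynomial time.*

*Proof.* Put $\rho_x=b_x^{1/p}$. Among the points with $w(x)\le\rho_x$, call $x$ *ambiguous* if $w_2(x)\le w(x)+2\rho_x$, and *good* otherwise. Moving an ambiguous point to its nearest other center raises its coordinate by at most $(w(x)+2\rho_x)^p-w(x)^p\le\kappa b_x$.

Suppose there were $r$ ambiguous points. Then Fact 2.1 and (a) would give a clustering of cost at most $(1+\alpha)\mathrm{OPT}$ at distance more than $2\epsilon$ from $\mathcal C^*$. This is impossible, since both are $\epsilon$-close to the target. Hence the set $B$ of points that are not good has $|B|\le6\epsilon n+t$.

Join $x$ and $y$ by an edge if $d(x,y)\le\rho_x+\rho_y$. Good points in the same cluster are adjacent. For good points in different clusters,
$$d(x,y)\ge w_2(x)-w(y)>2\rho_x+w(x)-w(y).$$
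Averaging this with the symmetric inequality gives $d(x,y)>\rho_x+\rho_y$, so they are not adjacent.

While the graph has an induced path on three vertices, delete all three. Each deleted triple meets $B$. So after $j$ deletions, at most $|B|-j$ points of $B$ remain. The final graph is a disjoint union of cliques, and the surviving good points of each cluster lie in one component, different for different clusters. Output the $k$ largest components, or all of them if there are fewer, and place the other points arbitrarily.

At most $k$ components contain good points. Therefore each such component that we omit can be charged to a distinct selected component that lies inside $B$ and is at least as large. The omitted good points thus number at most $|B|-j$. In total we disagree with $\mathcal C^*$ on at most $3j+2(|B|-j)\le3|B|$ points. Adding $\mathrm{dist}(\mathcal C^*,\mathcal C_T)\le\epsilon$ completes the proof. ∎

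### 3.2 Choosing the Budgets

The next lemma is an approximate form of Lozanovskii's factorization.

**Lemma 3.2.** *In polynomial time we can find $u>0$ with $N(u)\le1$ and $\sum_xy_x/u_x\le2nN(y)$ for all $y\ge0$.*

*Proof.* Let $u>0$ maximize $\sum_x\ln u_x$ subject to $N(u)\le1$, up to additive error $1/10$. Suppose $y\ge0$ has $N(y)\le1$ and $\sum_xy_x/u_x>2n$. Then $(u+\frac{y}{2n})/(1+\frac1{2n})$ is feasible, and it improves the objective by
$$\sum_x\ln\Big(1+\frac{y_x}{2nu_x}\Big)-n\ln\Big(1+\frac1{2n}\Big)>\ln2-\frac12>\frac1{10},$$
a contradiction.

To compute $u$, rescale so that the coordinate vectors have norm 1. The inequality just proved shows that the exact maximizer has all coordinates at least $1/(2n)$. The corresponding part of the unit ball lies between $[\frac1{2n},\frac1n]^n$ and $[0,1]^n$. On it the objective is concave with polynomially bounded gradient, so the ellipsoid method applies [GLS88]. ∎

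**Theorem 3.1 (Every monotone norm).** *Suppose the $(1+\alpha,\epsilon)$-property holds, and we are given $Q$ with $Q\le\mathrm{OPT}\le\beta Q$. Then we can find a $k$-clustering of error at most $19\epsilon+6\kappa\beta/\alpha$ in polynomial time.*

*Proof.* Apply Lemma 3.1 with $b=\alpha Qu/\kappa$. Condition (a) holds by monotonicity. If $Q=0$, then $w=0$ and (b) holds with $t=0$. Otherwise the number of points with $w(x)^p>b_x$ is at most
$$\sum_x\frac{w(x)^p}{b_x}\le\frac{2\kappa n\,\mathrm{OPT}}{\alpha Q}\le\frac{2\kappa\beta n}{\alpha}.\qquad∎$$

In two special cases the error does vanish with $\epsilon$.

**Corollary 3.1.** *Suppose the $(c,\epsilon)$-property holds and OPT is given.*

*(i) If $N$ is symmetric and $c\ge3^p$, then error $37\epsilon$ is achievable in polynomial time.*

*(ii) Suppose the objective is robust with disjoint groups, one group consists of all but at most $\epsilon n$ points with unit weights, and $\epsilon n\ge1$. Then error $22\epsilon+21\kappa\epsilon/\alpha$ is achievable in polynomial time.*

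*Proof.* For (i), we may assume $r\le n$, as the claim is otherwise trivial. Let $\varphi$ be the norm of a 0–1 vector with $r$ ones, and set $b_x=\mathrm{OPT}/\varphi$. Condition (a) holds because $\kappa\le\alpha$. If $r$ points had $w(x)^p>b_x$, the optimum would cost more than OPT. So $t\le6\epsilon n$.

For (ii), set $b_x=\alpha\mathrm{OPT}/(\kappa r)$ on the large group and $b_x=0$ elsewhere. Condition (a) is immediate. Markov's inequality gives $t\le\epsilon n+\kappa r/\alpha$, and $r\le7\epsilon n$. ∎

## 4 Hiding a Set in a Hypergraph

Let $\mathcal H\subseteq V^D$ be a family of $D$-tuples, with repeated entries allowed. The *load* of a set $J\subseteq V$ is the maximum, over all tuples in $\mathcal H$, of the fraction of the tuple's entries that lie in $J$. Thus load 1 means that $J$ contains a whole tuple.

**Theorem 4.1 (Hidden set).** *Fix $\delta,\eta,\gamma\in(0,1)$, with $\delta$ a dyadic rational. From a 3CNF formula $\psi$ we can construct, in quasi-polynomial time, a set $V$ whose size is a power of two and a family $\mathcal H\subseteq V^D$ with the following properties.*

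*(i) If $\psi$ is unsatisfiable, then every $J\subseteq V$ with $|J|\ge\gamma|V|$ has load 1.*

*(ii) If $\psi$ has exactly one satisfying assignment, then there is a set $I$ of size $\delta|V|$ and load at most $\delta+\eta$, such that every $J\subseteq V\setminus I$ with $|J|\ge\gamma|V|$ has load 1.*

*(iii) In case (ii), given any $s:V\to[0,1]$ with $\mathbb E_{v\in V}[s(v)(1_I(v)-\delta)]\ge\eta$, we can find the satisfying assignment in quasi-polynomial time.*

### 4.1 The Construction

By adding variables that are forced to be false, identify the variables of $\psi$ with $\{0,1\}^m$, where $1\le m=O(\log|\psi|)$. Set
$$t=\Big\lceil\frac{18}{\gamma\eta^2}\Big\rceil,\qquad\theta=\frac{\gamma\eta}{12},\qquad K=\Big\lceil\frac{4t}\theta\Big\rceil,\qquad h=3K+2.$$
Let $q$ be the least power of two above $Cm\,2^{(m+1)(3K+1)}$, where $C$ is a sufficiently large constant. Then $q$ is polynomial in $|\psi|$. In this section, the constants hidden in $O(\cdot)$ may depend on $\delta,\eta,\gamma$ but not on $C$. Let $\mathbb F$ be the field with $q$ elements. If $\psi$ has a unique satisfying assignment, let $P:\mathbb F^m\to\mathbb F$ be its multilinear extension.

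A *check* is one of the following conditions on a function $f$. Each involves at most three points.

- For a variable $v\in\{0,1\}^m$: $f(v)\in\{0,1\}$.
- For a clause: the values of $f$ on its variables are Boolean and satisfy it.
- For $z\in\mathbb F^m$ and $i\le m$: $f(z)=(1-z_i)f(z^{i\leftarrow0})+z_if(z^{i\leftarrow1})$, where $z^{i\leftarrow j}$ is $z$ with coordinate $i$ set to $j$.

A function on an affine subspace $W$ is *low-degree* if it is the restriction of a polynomial of total degree at most $m$. By the Schwartz–Zippel lemma, two distinct low-degree functions agree on at most an $m/q$ fraction of $W$. A *local solution* on $W$ is a low-degree function that passes every check whose points lie in $W$. The restriction of $P$ to any subspace is a local solution.

Fix $Y\subseteq\mathbb F$ of size $\delta q$, and let $V=\mathbb F^m\times\mathbb F\times\mathbb F$. We call $(z,a,a')\in V$ a *statement* about the point $z$. A function $f$ makes it *true* if $af(z)+a'\in Y$. Let $D=\lceil5\eta^{-2}(m+1)^h\log_2q\rceil$.

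A $D$-tuple of statements belongs to $\mathcal H$ if there is an affine subspace $W$ of dimension at most $h$, containing all their points, on which every local solution makes at most $(\delta+\eta)D$ of the entries true.

There are $2^{\mathrm{polylog}|\psi|}$ tuples and subspaces, and each subspace has at most $q^{(m+1)^h}$ low-degree functions. So exhaustive search constructs $\mathcal H$ in quasi-polynomial time.

### 4.2 Refuting Wrong Lists

Fix a set $Z\subseteq\mathbb F^m$ and, for each $z\in\mathbb F^m$, a list $L(z)\subseteq\mathbb F$ of size at most $t$. The *agreement* of a function $g$ on $W$ is the fraction of $z\in W$ with $g(z)\in L(z)$. Let $\Lambda(W)$ be the set of low-degree functions on $W$ with agreement at least $\theta/2$. We write $\langle\cdot\rangle$ for affine span.

**Lemma 4.1.** *Let $W$ be an affine subspace of positive dimension.*

*(a) $|\Lambda(W)|<K$.*

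*(b) Let $A\subseteq W$, let $v\in W$, and let $\ell$ be a uniformly random line in $W$. Except with probability $O(1/(q\xi^2))$, the densities of $A$ in $\ell$ and in $\langle\ell,v\rangle$ are both within $\xi$ of its density in $W$.*

*Proof.* For (a), each $g\in\Lambda(W)$ covers at least $\theta|W|/2$ of the at most $t|W|$ pairs $(z,\sigma)$ with $z\in W$ and $\sigma\in L(z)$. Two distinct functions share at most $m|W|/q$ pairs. Hence $K$ of them would cover at least $(2t-K^2m/q)|W|>t|W|$ pairs, which is impossible.

For (b), write $\ell=\{x+\tau(x'-x):\tau\in\mathbb F\}$, where $(x,x')$ is a uniform pair of distinct points of $W$. Any two distinct values of $\tau$ also give a uniform pair of distinct points. So for any $\phi:W\to[0,1]$, the average of $\phi$ over $\ell$ has mean $\mathbb E_W\phi$ and variance at most $1/q$. Chebyshev's inequality with $\phi=1_A$ handles $\ell$, and it also handles $\langle\ell,v\rangle$ when $v\in\ell$.

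For the remaining case, let $\phi(x)$ be the fraction of $\lambda\ne0$ with $v+\lambda(x-v)\in A$. Its mean is the density of $A$. If $v\notin\ell$, the points $v+\lambda(x-v)$ with $x\in\ell$ and $\lambda\neq0$ are distinct and fill a $1-1/q$ fraction of the plane $\langle\ell,v\rangle$. So the density of $A$ in this plane is within $1/q$ of the average of $\phi$ over $\ell$, and Chebyshev's inequality applies again. ∎

For a nonempty set $U\subseteq\mathbb F^m$, call a line $\ell$ *$U$-typical* if the following hold with $W=\langle\ell,U\rangle$.

- (T1) Every low-degree function with agreement at least $\theta$ on $W$ has agreement at least $\theta/2$ on $\ell$, and on $\langle\ell,v\rangle$ for each $v\in U$.
- (T2) Distinct members of $\Lambda(W)$ have distinct restrictions to $\ell$.
- (T3) The densities of $Z$ in $\ell$ and in $W$ differ by at most $\gamma/8$.

**Lemma 4.2.** *If $1\le|U|\le3K+1$, then a uniformly random line of $\mathbb F^m$ is $U$-typical except with probability $O(m/q)$.*

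*Proof.* Condition on $W=\langle\ell,U\rangle$. Then $\ell$ is uniform among the lines of $W$ that span $W$ together with $U$. Since $\langle U\rangle$ has codimension at most two in $W$, these lines form at least a $1-2/q\ge1/2$ fraction of all lines of $W$. At the cost of a factor of two, we may therefore take $\ell$ uniform in $W$.

The set $\Lambda(W)$ is now fixed and has fewer than $K$ members. By Lemma 4.1(b), conditions (T1) and (T3) fail with probability $O(1/q)$. Two distinct members of $\Lambda(W)$ agree at a random point of $\ell$ with probability at most $m/q$, so (T2) fails with probability at most $K^2m/q$. ∎

The next lemma is the core of the argument. A single line narrows the possible global explanations of the lists to a constant number. We then add to the line a failed check for each of them.

**Lemma 4.3.** *Suppose that either $\psi$ is unsatisfiable, or it has a unique satisfying assignment and $P(z)\notin L(z)$ for all $z$. Suppose also that $Z$ has density at least $\gamma/2$. Then there is an affine subspace $W$ of dimension at most $h$ in which $Z$ has density at least $\gamma/4$ and every local solution has agreement less than $\theta$.*

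*Proof.* For $y\in\mathbb F^m$, let
$$\Gamma(y)=\bigcup_{i=0}^m\{(y_1,\dots,y_i)\}\times\{0,1\}^{m-i}.$$
This set has at most $2^{m+1}$ points, and it contains $y$ and the Boolean cube. Suppose a function $f$ on $\Gamma(y)$ passes all checks inside $\Gamma(y)$. Then $f$ is a satisfying assignment on the cube, and induction on $i$ shows that $f(y)=P(y)$.

Choose a point $y$ and a line $\ell$ uniformly and independently. We claim that with positive probability all of the following hold.

1. The line $\ell$ is $U$-typical for every $U\subseteq\Gamma(y)$ with $1\le|U|\le3K+1$.
2. The density of $Z$ in $\ell$ is at least $3\gamma/8$.
3. If $\psi$ is satisfiable, then every $G\in\Lambda(\langle\ell,y\rangle)$ has $G(y)\ne P(y)$.

By Lemma 4.2, event 1 fails with probability $O(2^{(m+1)(3K+1)}m/q)=O(1/C)$. By Lemma 4.1(b), event 2 fails with probability $O(1/q)$.

For event 3, condition on $\ell$ and on $\Pi=\langle\ell,y\rangle$. Then $y$ is uniform on $\Pi\setminus\ell$, or on $\ell$ if $\Pi=\ell$. No member of $\Lambda(\Pi)$ equals $P|_\Pi$, because $P$ has agreement zero. So event 3 fails with probability at most $2Km/q$. This proves the claim, and we fix such $y$ and $\ell$.

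For $g\in\Lambda(\ell)$ and $v\in\Gamma(y)$, condition (T2) for $U=\{v\}$ shows that at most one $G\in\Lambda(\langle\ell,v\rangle)$ extends $g$. If there is one, put $f_g(v)=G(v)$. Otherwise leave $f_g(v)$ undefined.

If $f_g$ is undefined somewhere, let $U_g$ consist of one such point. If it is defined on all of $\Gamma(y)$, then it fails some check inside $\Gamma(y)$: otherwise $\psi$ would be satisfiable and $f_g(y)=P(y)$, contrary to event 3. In this case let $U_g$ be the points of a failed check. Now set
$$U=\{y\}\cup\bigcup_{g\in\Lambda(\ell)}U_g,\qquad W=\langle\ell,U\rangle.$$
We have $|U|\le3K+1$, so $\dim W\le h$ and $\ell$ is $U$-typical. By (T3) and event 2, the set $Z$ has density at least $\gamma/4$ in $W$.

Finally, suppose a local solution $G$ on $W$ has agreement at least $\theta$. By (T1), the function $g=G|_\ell$ lies in $\Lambda(\ell)$, and $f_g(v)$ is defined and equals $G(v)$ for every $v\in U$. Hence $U_g$ consists of the points of a check that $G$ fails. Since $U_g\subseteq W$, this is a contradiction. ∎

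### 4.3 Proof of Theorem 4.1

For $\sigma\in\mathbb F$, define $\chi_\sigma(a,a')=1[a\sigma+a'\in Y]-\delta$. Under the uniform measure on $\mathbb F^2$, the values $a\sigma+a'$ are uniform and pairwise independent. So the $\chi_\sigma$ are orthogonal and have norm at most 1. By Bessel's inequality, every $\phi:\mathbb F^2\to[0,1]$ satisfies
$$\sum_\sigma\big(\mathbb E[\phi\chi_\sigma]\big)^2\le\mathbb E[\phi].\tag{4.1}$$

**The hidden set.** In case (ii), let $I$ be the set of statements that $P$ makes true. It has size $\delta|V|$. Its load is at most $\delta+\eta$, because $P$ restricts to a local solution on every subspace. In case (i), put $I=\emptyset$.

**Sets outside $I$.** Let $J\subseteq V\setminus I$ have density at least $\gamma$, and write $J_z=\{(a,a'):(z,a,a')\in J\}$. Let $Z$ be the set of $z$ for which $J_z$ has density at least $\gamma/2$. Then $Z$ has density at least $\gamma/2$. For $z\in Z$ define
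$$L(z)=\Big\{\sigma:\Pr_{(a,a')\in J_z}[a\sigma+a'\in Y]>\delta+\eta/3\Big\},$$
and let $L(z)=\emptyset$ elsewhere. Inequality (4.1) with $\phi=1_{J_z}$ gives $|L(z)|\le18/(\gamma\eta^2)\le t$. In case (ii) we have $P(z)\notin L(z)$, since $J$ avoids $I$. So Lemma 4.3 supplies a subspace $W$.

Draw $z$ uniformly from $Z\cap W$, and then $(a,a')$ uniformly from $J_z$. Any fixed local solution on $W$ makes this statement true with probability at most
$$\delta+\frac\eta3+\frac{\theta}{\gamma/4}=\delta+\frac{2\eta}3.$$
Take $D$ independent draws. By Hoeffding's inequality and a union bound, the probability that some local solution makes more than $(\delta+\eta)D$ of them true is at most $q^{(m+1)^h}e^{-2D\eta^2/9}<1$. Hence some tuple of $\mathcal H$ lies entirely in $J$. This proves (i) and (ii).

**Decoding.** Given $s$, let $\hat s(z,\sigma)=\mathbb E[s(z,\cdot,\cdot)\chi_\sigma]$, and define new lists $L(z)=\{\sigma:\hat s(z,\sigma)\ge\eta/2\}$. By (4.1), they have size at most $4/\eta^2\le t$. The hypothesis says that $\mathbb E_z\,\hat s(z,P(z))\ge\eta$. Since $\hat s\le1$, the function $P$ has agreement at least $\eta/2\ge\theta$ on $\mathbb F^m$.

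Apply Lemmas 4.1(b) and 4.2 to these lists, with $Z=\mathbb F^m$. A union bound gives a line $\ell$ such that, for every $v\in\{0,1\}^m$, the restriction of $P$ lies in $\Lambda(\langle\ell,v\rangle)$ and is its only member extending $P|_\ell$.

So we enumerate all lines $\ell$ and all low-degree functions $g$ on $\ell$. For each $v\in\{0,1\}^m$ we search $\Lambda(\langle\ell,v\rangle)$ for an extension of $g$ and record its value at $v$. One of the resulting assignments satisfies $\psi$. This proves (iii). ∎

## 5 The Robust k-Median Problem

The instances below have $F=S$ and use only the distances $0$, $1$ and one large value $\Delta$. Both theorems therefore hold, with the same proofs, for robust $k$-means.

### 5.1 When the Optimal Value Is Known

**Theorem 5.1 (The error floor).** *Fix $c\ge2$, $\epsilon\in(0,1)$ and $\eta\in(0,1/c)$. Given a robust $k$-median instance with the $(c,\epsilon)$-property, together with OPT, it is hard to find a clustering of error at most $1/c-\eta$. This holds even if the output may have more than $k$ clusters.*

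*Proof.* Choose a dyadic $\delta$ with $1/c-\eta/2<\delta<1/c$. Choose a rational $\eta'\in(0,\eta/8]$ with $\lambda:=\delta+\eta'<1/c$. Let $T=\lceil4/\eta\rceil$ and $\gamma=\epsilon/(T+1)$. Apply Theorem 4.1 to $\psi$ with parameters $\delta,\eta',\gamma$.

**The instance.** Let $S=V\times[T]$, and call $\{v\}\times[T]$ the *block* of $v$. Distinct points are at distance 1 within a block and at distance $\Delta=\lceil c\rceil+1$ otherwise. There are two kinds of groups.

- Each point forms a group by itself, with weight $\lambda$.
- For each $(v_1,\dots,v_D)\in\mathcal H$ and each $(j_1,\dots,j_D)\in[T]^D$, one group puts weight $1/D$ on every $(v_i,j_i)$. Weights add on repeated points.

Set $k=\delta|V|+(1-\delta)T|V|$. The instance has quasi-polynomial size.

Suppose $\psi$ has a unique satisfying assignment. The target keeps each block of $I$ whole and splits every other block into singletons. It costs at most $\lambda$, because $I$ has load at most $\lambda$. Since $k<n$, every solution serves some point at distance at least 1. Thus $\mathrm{OPT}=\lambda$, a number known to the reduction.

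**The $(c,\epsilon)$-property.** Consider a clustering of cost at most $c\lambda<1$. The one-point groups forbid service at distance $\Delta$, so each cluster lies inside a block. Let $J$ be the set of blocks that are not split into singletons. Each of them contains a point served at distance 1. If $J$ contained a whole tuple, some group would therefore cost 1. Hence $|J\setminus I|<\gamma|V|$.

It follows that the blocks outside $I$ use at least $(1-\delta-\gamma)T|V|$ clusters. This leaves at most $|I|+\gamma T|V|$ clusters for the blocks of $I$, so at most $\gamma T|V|$ of these blocks are split. Thus all but a $\gamma(T+1)=\epsilon$ fraction of the blocks are clustered exactly as in the target.

**Decoding.** Suppose we obtain a clustering of error at most $1/c-\eta\le\delta-\eta/2$. Let $s(v)$ be the largest fraction of the block of $v$ that lies in one of its clusters. A block in $I$ contributes at least $(1-s(v))T$ errors. A block outside $I$ contributes at least $s(v)T-1$ errors, because its target clusters are singletons.

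Write $A=\mathbb E[s\,1_I]$ and $B=\mathbb E[s\,1_{V\setminus I}]$. The error is at least $\delta-A+B-1/T$, so $A-B\ge\eta/4$. Since $\delta\le1/2$,
$$\mathbb E[s(1_I-\delta)]=(1-\delta)A-\delta B\ge(1-\delta)(A-B)\ge\eta/8\ge\eta'.$$
Theorem 4.1(iii) now finds the satisfying assignment. We cut the clustering algorithm off at its time bound and accept only if a satisfying assignment is found. This solves the problem in Fact 2.2. ∎

An error of order $\epsilon$ is also unavoidable, for a simpler reason. Take $k=2$ and two locations holding half the points each. Only one clustering is $c$-approximate, and every clustering within $\epsilon$ of it is a valid target. Together with Theorems 3.1 and 5.1, this shows that the optimal error for monotone norms, given OPT and under our complexity assumption, is $\Theta(\epsilon+1/c)$ for $c\ge2$.

### 5.2 When the Optimal Value Is Not Known

**Theorem 5.2.** *Fix $c>1$ and $\epsilon,\eta\in(0,1/2)$. For robust $k$-median instances with disjoint groups and the $(c,\epsilon)$-property, it is hard to achieve error $1/2-\eta$ in each of the following settings.*

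*(a) A number $Q$ with $Q\le\mathrm{OPT}\le\beta Q$ is given, where $\beta>c$ is any fixed constant.*

*(b) No estimate is given, and all but at most $\epsilon n$ points form a single group with unit weights.*

By Corollary 3.1(ii), revealing OPT in setting (b) makes error $O(\epsilon+\epsilon/\alpha)$ achievable.

*Proof.* In setting (b), put $\beta=4c/\epsilon$. Choose $\delta$ to be a power of $1/2$ such that $\lambda:=2\delta$ satisfies $c\beta\lambda<1$. Choose $T>1/\eta$ with $T-1$ a power of two. Apply Theorem 4.1 with parameters $\delta$, $\delta$ and $\gamma=\epsilon\delta/(4T)$. Let $M=\delta|V|/(T-1)$. This is an integer, and $\gamma|V|\le\epsilon M/4$.

**The instance.** The *control part* has, for each $v\in V$, a *pair* of locations at distance 1. For each $v$, one group has a point of weight $\lambda$ at each of these two locations. For each tuple of $\mathcal H$, one group has a point of weight $1/D$ at both locations of every entry. Every group receives its own copies of these points, so the groups are disjoint. Let $n_0$ be the number of control points.

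The *bulk* consists of $M$ blocks. Each block has $T$ locations at mutual distance 1, with $R$ points at each location. Put $n_1=MTR$, and choose $R$ so that $n_0\le\min(\epsilon/4,\eta)\,n_1$. In setting (a), every bulk point is its own group, with weight $\beta\lambda$. In setting (b), the bulk is one group with weights $\beta\lambda/n_1$. Rescaling all weights makes these equal to 1.

All other distances equal $\Delta$, chosen so large that serving any one point at distance $\Delta$ costs more than 1. Finally, set
$$k=2|V|+M=(2-\delta)|V|+MT.$$

In a clustering of cost less than 1, every cluster lies inside a pair or a block. Let $J$ be the set of pairs that hold only one cluster. Then $J$ has load less than 1, and the bulk holds at most $M+|J|$ clusters.

**If $\psi$ is unsatisfiable.** The target has one cluster for each control location and one for each block. It costs at most $\beta\lambda$. So every $c$-approximation costs less than 1 and has $|J|<\gamma|V|$. It therefore splits at most $\gamma|V|\le\epsilon M/4$ blocks, and it misclassifies at most $n_0+\epsilon n_1/4\le\epsilon n$ points.

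**If $\psi$ has a unique satisfying assignment.** The target merges the pairs in $I$ and gives every other location its own cluster. It costs at most $\lambda$. A $c$-approximation has $|J\setminus I|<\gamma|V|$, so its bulk holds at most $MT+\gamma|V|$ clusters.

Let $A$ be the set of bulk points that this clustering serves at positive distance. In setting (a) the set $A$ is empty, since $\beta\lambda>c\lambda$. In setting (b) we have $|A|\le cn_1/\beta=\epsilon n_1/4$. At most $|A|/R$ bulk locations are the center of no cluster. Hence at most $|A|/R+\gamma|V|$ of them are the center of two or more clusters. Match every location that is the center of exactly one cluster to that cluster. The number of misclassified points is then at most
$$n_0+2|A|+\gamma|V|R\le\epsilon n_1.$$

So the $(c,\epsilon)$-property holds in both cases. In setting (a) we also have $\mathrm{OPT}\ge\lambda$, because there are more than $k$ locations. Thus $Q=\lambda$ is a valid estimate in both cases.

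**Deciding $\psi$.** On the bulk, the two targets are the partition into blocks and the partition into locations. Both are known to the reduction, and their distance is $1-1/T>1-\eta$. A clustering of error at most $1/2-\eta$, restricted to the bulk, is within $(1/2-\eta)(1+\eta)\le(1-\eta)/2$ of the correct partition. It is therefore strictly closer to the correct partition than to the other one. This solves the problem in Fact 2.2. ∎

## 6 Conclusions and Open Questions

The threshold-graph method extends to every monotone norm, but only with error $O(\epsilon+1/c)$ and only with an estimate of the optimal value. Under our complexity assumption, neither restriction can be removed.

Three questions remain. First, our bounds on the floor differ by a constant factor, and we do not know its exact value. Second, our reduction takes quasi-polynomial time; a polynomial-time version would give the same bounds from $\mathrm{NP}\ne\mathrm{RP}$. Third, Theorem 5.1 uses overlapping groups. With disjoint groups, a known optimal value and a large constant $c$, is error $O(\epsilon)$ achievable?

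## A Appendix

We show that the constant in Corollary 3.1(i) is optimal for general center sets $F$. The proof combines the usual set-cover metric with Selman's selection argument [Sel79].

**Theorem A.1.** *Let $N$ be the maximum norm, and fix $1\le c<3^p$ and $\epsilon,\eta\in(0,1/2)$. Unless P = NP, no deterministic polynomial-time algorithm achieves error $1/2-\eta$ on all instances with the $(c,\epsilon)$-property and arbitrary $F$, even given OPT.*

*Proof.* Let $\psi_0,\psi_1$ be CNF formulas, at least one of them satisfiable. It suffices to select a satisfiable one, since we can then solve SAT by fixing one variable at a time.

Introduce variables $y_1,\dots,y_T$, where $T>1+1/\eta$. Form a new formula with the following clauses:

- $y_1\vee C$ for each clause $C$ of $\psi_0$;
- $\neg y_1\vee C$ for each clause $C$ of $\psi_1$;
- $y_i\vee\neg y_j$ for all $i\ne j$.

Let $F$ be the set of literals, and let $k$ be the number of variables. Create one data location for each variable and each clause. A literal is at distance 1 from its variable and from the clauses that contain it, and at distance 3 from the other data locations. All remaining distances between distinct locations are 2. Put $R$ points at each clause $y_i\vee\neg y_j$ and one point at every other data location. Choose $R$ so large that the single points number at most $\min(\epsilon,\eta)$ times the rest.

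The new formula is satisfiable, so $\mathrm{OPT}=1$. A $c$-approximation serves every point at distance 1. Its centers therefore consist of one literal per variable and form a satisfying assignment. In particular, all the $y_i$ are equal.

If only $\psi_1$ is satisfiable, the $y_i$ are true, and the points at $y_i\vee\neg y_j$ are clustered by $i$. If only $\psi_0$ is satisfiable, they are clustered by $j$. In either case the $(c,\epsilon)$-property holds, with any optimal clustering as the target. The two partitions of these points are at distance at least $1-1/(T-1)>1-\eta$. So, as in Theorem 5.2, the one nearer to the algorithm's output identifies the satisfiable formula. If both formulas are satisfiable, any answer is correct. ∎
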